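# Bayesian Optimization of Generic Cascade Processes Is Polynomial in the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cascade process, each of $N$ expensive black-box stages receives its own controls and the output of the preceding stage. Kusakawa et al. (2022) proved that a method based on credible intervals reaches any accuracy $\xi$ from noiseless observations. Their bound contains a factor $\exp(\Theta(N^3))$. Later analyses have a factor $\exp(\Theta(N))$, which cannot be avoided in the worst case. We show that this worst case is exceptional. We propose a method that tracks the interval of outputs attainable at each stage, and we bound its regret on every cascade by an instance-dependent modulus. If each stage of an arbitrary cascade is perturbed once by a random affine function of size $\rho$, the exponential factor drops to $\tilde O(N/(\rho\delta))$ with probability $1-\delta$. For Matérn kernels of smoothness $\nu\ge1$ in dimension $d$ and Lipschitz constant $L_f>1$, the optimal number of runs is $(\min\{L_f^N,1/\rho\}/\xi)^{d/\nu}$, up to logarithms and a polynomial in $N$. We also give a stopping criterion that is met after polynomially many runs, and an extension to vector outputs.

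## 1 Introduction

Many manufacturing lines are long chains of steps. An engineer sets the parameters of each step and can measure every intermediate product, but only the final product matters. Since a pass through the line is expensive, it is natural to model each step by a Gaussian process (GP) and apply Bayesian optimization (BO). A line may have hundreds of steps, so the dependence of a guarantee on the number of stages $N$ is as important as its dependence on the accuracy.

Kusakawa et al. (2022) analyzed this problem when each stage has norm at most $B$ in a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 4.2, concerns scalar and noiseless outputs. It gives regret below $\xi$ after $T$ stage evaluations as soon as

$$
\frac{8B^2C_4^2N^3}{\log(1+\sigma^{-2})}\,(1+\log T)^{2N+2}\,\frac{\gamma_T}{T}<\xi^2,\qquad C_4=\exp(\Theta(N^3)). \tag{1}
$$

Here $\gamma_T$ is the maximum information gain and $\sigma^2$ is the variance parameter of the GP model. Some exponential factor is needed, because an error in the first stage can be multiplied by the Lipschitz constant $L_f$ in every later stage.

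Our starting point is that optimization does not require predicting individual trajectories. The outputs attainable at a stage form an interval. Once its two endpoints have been attained, bisection reaches any value between them at a cost linear in $N$. Hence only errors in the endpoints matter. Moreover, the best final value is a bounded and monotone function of the interval, so it cannot be very sensitive at most positions of the interval.

The main contribution is Theorem 4.3. After an arbitrary cascade is perturbed by random amounts of size $\rho$, it replaces $C_4$ by

$$
C_*=\frac{32N}{\rho\delta}\log\frac{32N}{\rho\xi\delta},
$$

with failure probability $\delta$. The factor $(1+\log T)^{2N+2}$ disappears, and $L_f$ enters only through its logarithm. Theorem 4.1 gives a deterministic guarantee for the same method on every cascade. Theorem 4.5 shows that the exponents of $\rho$ and $\xi$ are optimal for Matérn kernels and that the perturbation cannot be omitted.

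**Related Studies.** Astudillo and Frazier (2021) proved consistency of expected improvement on function networks. Sussex et al. (2023), Xu et al. (2023) and the recent preprint arXiv:2612.21483 give regret bounds for noisy networks. All of these bounds multiply Lipschitz constants along the depth.

The closest work is Li and Scarlett (2024). For noiseless chains whose controls enter at the first layer, they bound the cumulative regret by $2^{N+1}BL_f^{N-1}$ times a sum of posterior standard deviations. They also prove lower bounds with a factor $(cL_f)^{N-1}$. Iwazaki (2025) bounded that sum up to logarithms, and Vazquez and Petit (2026) removed the logarithms for Matérn kernels. For $\nu<d$, these results together give $O(((2L_f)^N/\xi)^{d/\nu})$ runs, which is the best bound known to us. Our bound is $O((L_f^N/\xi)^{d/\nu})$ on every cascade in this regime, and it is polynomial in $N$ after perturbation.

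In reinforcement learning, Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) state regret in terms of the Lipschitz constant of the value function. That constant can remain exponential after perturbation (Appendix D). Exploring one layer at a time, by replaying controls that reach the previous layer, is also a familiar idea there (Du et al., 2019).

Our perturbation model is a form of smoothed analysis (Spielman and Teng, 2004). Conditioning on all but one random coefficient is a standard device in that field (Beier and Vöcking, 2006). Block et al. (2023) and Loff and Skomra (2024) applied smoothed analysis to online planning and to deterministic games, respectively. We know of no earlier smoothed bound for cascades or function networks.

## 2 Preliminaries

### 2.1 Cascade Process Optimization

Let $[N]=\{1,\dots,N\}$. A cascade is defined by $y^{(0)}=0$ and

$$
y^{(n)}=f^{(n)}(y^{(n-1)},x^{(n)}),\qquad x^{(n)}\in\mathcal X^{(n)},\quad n\in[N].
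$$

The outputs lie in a compact interval, which we normalize to $\mathcal Y=[-1,1]$. Thus $f^{(n)}:\mathcal Y\times\mathcal X^{(n)}\to\mathcal Y$, where the first factor is read as $\{0\}$ for $n=1$. We write $F(x^{(1:N)})$ for the final output and $F^*$ for its maximum. The regret of an estimated solution $\hat x$ is $F^*-F(\hat x)$.

An *iteration* evaluates one stage without noise. A *run* evaluates the stages in order and costs at most $N$ iterations. A stage cannot be fed an arbitrary input $y$. However, a sequence $x^{(1:n)}$ that has produced an output can be replayed, and we call it a *recipe* for that output. For $J\subseteq\mathcal Y$, we write $f^{(n)}[J]=f^{(n)}(J\times\mathcal X^{(n)})$.

### 2.2 GP Models

Stage $n$ has a known kernel $k^{(n)}$ with feature map $\phi(z)=k^{(n)}(z,\cdot)$, where $z=(y,x)$. We omit the stage index when it is clear. Given exact observations on a finite set $Z$, the posterior mean $\mu_Z$ is the projection of $f^{(n)}$ onto $\operatorname{span}\phi(Z)$. The posterior standard deviation $\sigma_Z(z)$ is the distance from $\phi(z)$ to this span.

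**Regularity Assumptions.** The following hold for every stage.

- **(A1)** $\mathcal X^{(n)}$ is a compact convex subset of a Euclidean space, with diameter at most $\Delta$. In addition, $k^{(n)}(z,z)\le1$ and $\|f^{(n)}\|_{k^{(n)}}\le B$.
- **(A2)** $f^{(n)}$ is $L_f$-Lipschitz in $y$.
- **(A3)** $\|\phi(z)-\phi(z')\|\le L_k\|z-z'\|^\alpha$ for some $L_k>0$ and $\alpha\in(0,1]$.

Convexity is not assumed by Kusakawa et al., although all their examples use boxes. Assumption (A3) takes the place of their Lipschitz assumption on the posterior standard deviation. It holds for linear, Gaussian and all Matérn kernels (Appendix A). This includes $\nu=1/2$, for which their assumption fails.

By the Cauchy–Schwarz inequality,

$$
|f^{(n)}(z)-\mu_Z(z)|\le B\sigma_Z(z). \tag{2}
$$

Let $E_n(r)$ be the largest length of a sequence $z_1,z_2,\dots$ in $\mathcal Y\times\mathcal X^{(n)}$ such that $\sigma_{\{z_1,\dots,z_{i-1}\}}(z_i)>r$ for every $i$. It is finite by compactness and (A3). Let $\gamma_K$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over all stages and all Gram matrices $\mathbf K$ of $K$ points.

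### 2.3 Smoothed Cascades

Let $0<\rho\le1$. A random cascade is **$\rho$-smoothed** if $f^{(n)}=g^{(n)}+\theta_n$, every realization satisfies the assumptions above, and the following hold.

- **(S1)** The functions $g^{(1)},\dots,g^{(N)}$ and the offsets $\theta_1,\dots,\theta_N$ are mutually independent. Each $\theta_n$ is uniform on $[-\rho,\rho]$.
- **(S2)** For every $n$, $y$ and $s>0$,
$$
\mathbb P\Big(\max_xg^{(n)}(y,x)-\min_xg^{(n)}(y,x)\le s\Big)\le s/\rho .
$$

The cascade is drawn once, before optimization starts, and observations remain noiseless. There are two main examples.

First, let the $g^{(n)}$ be deterministic, and suppose that the controls of each stage can always move its output by at least $\rho$. Then (S2) holds, and only the offsets are random.

Second, take *any* cascade $\bar f$ with $\mathcal X^{(n)}=[0,1]^D$ and $|\bar f^{(n)}|\le1-2\rho$. Set

$$
f^{(n)}(y,x)=\bar f^{(n)}(y,x)+\vartheta_nx_1+\theta_n,
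$$

with all coefficients independent and uniform on $[-\rho,\rho]$. Changing $x_1$ from $0$ to $1$ changes the output by $\vartheta_n$ plus a constant, so (S2) holds. For Matérn kernels, the norm bound increases by $O(\rho)$. For any other kernel $k$, we use the *augmented kernel* $(k+1+x_1x_1')/3$, under which the squared norm is at most $3(B^2+2\rho^2)$.

## 3 Proposed Method

The method takes tolerances $\epsilon_1,\dots,\epsilon_N>0$ and sets

$$
r_n=\frac{\epsilon_n}{5B},\qquad h_n=(r_n/L_k)^{1/\alpha}.
$$

It works in $N$ phases, starting from $J_0=\{0\}$. Phase $n$ receives an interval $J_{n-1}$ and recipes for its two endpoints. It returns an interval $J_n$ and recipes for the endpoints of $J_n$.

### 3.1 Steering by Bisection

We first describe how to *probe* a point $(y,x)\in J_{n-1}\times\mathcal X^{(n)}$. The phase keeps a list of outputs of stage $n-1$ with their recipes. Initially, the list contains only $\max J_{n-1}$.

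Suppose that no listed output is within $h_n$ of $y$. Let $u^-$ and $u^+$ be the recipes of $\min J_{n-1}$ and $\max J_{n-1}$, and let $p(\tau)$ be the output of the recipe $(1-\tau)u^-+\tau u^+$. Starting from $[\tau_-,\tau_+]=[0,1]$, we bisect while keeping $p(\tau_-)\le y\le p(\tau_+)$. Each midpoint costs one run. We stop when the output of a midpoint is within $h_n/2$ of $y$, and we add this output to the list.

The list now contains some $y'$ with $|y'-y|\le h_n$. One more run replays its recipe and observes $f^{(n)}(y',x)$. By (A3),

$$
\|\phi(y',x)-\phi(y,x)\|\le r_n. \tag{3}
$$

### 3.2 Interval Tracking

Phase $n$ starts with $Z=\emptyset$ and has two steps.

1. While the maximum of $\sigma_Z$ over $J_{n-1}\times\mathcal X^{(n)}$ exceeds $2r_n$, probe a maximizer and add the evaluated input to $Z$. Denote the final posterior by $\mu^{(n)},\sigma^{(n)}$.
2. Probe a maximizer and a minimizer of $\mu^{(n)}$ over $J_{n-1}\times\mathcal X^{(n)}$. Let $J_n$ be the closed interval whose endpoints are the two observed outputs.

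The estimated solution $\hat x$ is the recipe of $\max J_N$. Given the tolerances, the method does not use $L_f$. Each acquisition problem involves the inputs of a single stage only.

## 4 Theoretical Results

We first define the quantity that governs the regret. Call nonempty compact intervals $J_0=\{0\},J_1,\dots,J_N\subseteq\mathcal Y$ *admissible* for $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_N)$ if

$$
f^{(n)}[J_{n-1}]\subseteq J_n+[-\epsilon_n,\epsilon_n],\qquad n\in[N].
$$

The *modulus* $\omega(\boldsymbol\epsilon)$ is the supremum of $F^*-\max J_N$ over all admissible sequences. It depends only on the cascade. We also put $\Lambda=\sum_{j=0}^{N-1}L_f^j$ and

$$
H_n=\max\Big\{1,\Big\lceil\log_2\Delta+\frac1\alpha\log_2\frac{2\Lambda BL_k}{h_n}\Big\rceil\Big\}.
$$

For fixed $B$, $L_k$, $\alpha$ and $\Delta$, we have $H_n=O(N\log(2+L_f)+\log(2+1/\epsilon_n))$.

**Theorem 4.1.** *Assume (A1)–(A3), and let $P_n=E_n(r_n)+2$. The proposed method uses at most*

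$$
\sum_{n=1}^N\big(P_n+H_n\min\{P_n,4/h_n\}\big)
$$

*runs, and its regret satisfies*

$$
F^*-F(\hat x)\le\omega(\boldsymbol\epsilon)\le\sum_{n=1}^NL_f^{N-n}\epsilon_n .
$$

The last bound is the usual exponential amplification. The next theorem shows that the modulus is typically far smaller.

**Theorem 4.2.** *Consider a $\rho$-smoothed cascade, and let $0<\eta\le\rho/8$ and $\xi>0$. Then $\omega(\eta,\dots,\eta)<\xi$ outside an event of probability at most*

$$
\frac{16N\eta}{\rho\xi}\log\frac\rho\eta .
$$

This probability does not involve $L_f$, $B$ or the kernels. Combining the two theorems gives the main result, which we state in the form of (1).

**Theorem 4.3.** *Consider a $\rho$-smoothed cascade, and let $\xi,\delta\in(0,1)$. Define*

$$
\Gamma=\frac{32N}{\rho\xi\delta},\qquad C_*=\frac{32N}{\rho\delta}\log\Gamma,
$$

*and run the proposed method with $\epsilon_n=\xi/C_*$ for all $n$. Then $F^*-F(\hat x)<\xi$ with probability at least $1-\delta$. The method uses at most $N^2(H_1+1)(K+1)$ iterations, where $K$ is any positive integer satisfying*

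$$
\frac{50B^2C_*^2}{\log(1+\sigma^{-2})}\,\frac{\gamma_K}{K}\le\xi^2. \tag{4}
$$

For specific kernels, direct bounds on $E_n$ are sharper than (4). In the next two results, $\mathcal X^{(n)}=[0,1]^D$ with $D\ge1$, and all stages use the same kernel in dimension $d=D+1$. Implied constants may depend on the kernel, $d$, $B$ and $L_f$, but not on $N$, $\rho$, $\xi$ or $\delta$.

**Corollary 4.4.** *Let $\xi,\delta\in(0,1)$. With suitable tolerances, the following numbers of runs suffice for regret below $\xi$.*

1. *For a Matérn kernel and every cascade satisfying (A1)–(A3) with $L_f>1$, the number is $O((L_f^N/\xi)^{d/\nu})$ if $\nu<d$. If $\nu\ge d$, there is an additional factor $\log(L_f^N/\xi)$.*
2. *For a Matérn kernel and a $\rho$-smoothed cascade, the number is $O\big(N(N+\log\Gamma)(\Gamma\log\Gamma)^{d/\nu}\big)$, with success probability at least $1-\delta$.*
3. *For the augmented Gaussian kernel and a $\rho$-smoothed cascade, the number is $O\big(N(N+\log\Gamma)\log^d\Gamma\big)$, with success probability at least $1-\delta$.*

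In particular, perturbations of size $1/\operatorname{poly}(N)$ already give polynomial bounds. For the Gaussian kernel, $\tilde O(N^2)$ runs suffice in every fixed dimension. Finally, we give a lower bound, in which $\rho=0$ stands for an unperturbed cascade.

**Theorem 4.5.** *Fix $d$, a Matérn kernel with $\nu\ge1$, and $L_f>1$. There exist $B,c>0$ such that the following holds for all $N\ge2$, $0\le\rho\le c$ and $0<\xi\le c$. Suppose that an algorithm uses at most*

$$
c\,\big(\min\{L_f^N,1/\rho\}/\xi\big)^{d/\nu}
$$

*runs. It may be randomized and may choose each control after seeing the preceding output. Then there is a $\rho$-smoothed cascade on which its regret is at least $\xi$ with probability at least $1/2$.*

For fixed $\delta<1/2$, the first two parts of Corollary 4.4 match this bound up to logarithms and a polynomial in $N$.

## 5 Extensions

**Stopping Criterion.** Kusakawa et al. stop when the maxima of their upper and lower confidence bounds differ by less than $\xi$. This takes exponentially long on *every* cascade when $L_f>1$ and $k(z,z)=1$. Indeed, after $K$ observations their first-stage posterior variance is at least $(1+K/\sigma^2)^{-1}$. Their credible interval therefore has width at least $2BL_f^{N-1}(1+K/\sigma^2)^{-1/2}$ at every input.

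We use a different criterion. Let $O_0=\{0\}$ and

$$
O_n=\mathcal Y\cap\Big[\min\big(\mu^{(n)}-B\sigma^{(n)}\big),\ \max\big(\mu^{(n)}+B\sigma^{(n)}\big)\Big],
$$

where both extrema are over $O_{n-1}\times\mathcal X^{(n)}$. We repeat the proposed method with common tolerance $\epsilon=1/2,1/4,\dots$ and stop when $\max O_N-\max J_N<\xi$. This procedure needs no knowledge of $L_f$, $\rho$ or $\delta$. Its analysis uses one more condition, which holds for linear kernels, Gaussian kernels and Matérn kernels with $\nu>1$.

- **(A4)** There are $q\in(1,2]$ and $L_k'>0$ such that $\|\phi(y+t,x)-2\phi(y,x)+\phi(y-t,x)\|\le L_k'|t|^q$ whenever $y\pm t\in\mathcal Y$.

**Theorem 5.1.** *Assume (A1)–(A4), and let $\xi,\delta\in(0,1)$. Whenever the procedure stops, its regret is below $\xi$. On a $\rho$-smoothed cascade, with probability at least $1-\delta$, it stops at a tolerance satisfying*

$$
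\frac1\epsilon=\tilde O\bigg(\frac N{\rho\xi\delta}+\Big(\frac{N^2}{\rho\delta}\Big)^{q/(q-1)}\bigg).
$$

Here $\tilde O$ hides powers of $\log\Gamma$ and constants depending on $B$, $L_k'$ and $q$. By Theorem 4.1, the total number of runs is then polynomial in $N/(\rho\xi\delta)$ for the kernels just listed.

**Vector Outputs.** Suppose that the outputs of stages $n<N$ lie in $[-1,1]^M$. We impose (A1) on each coordinate and read (A2) in the Euclidean norm. Bisection is no longer available. A polynomial bound still holds if the controls can move the output in every direction.

- **(A5)** For $n<N$, the set $\mathcal X^{(n)}$ contains the unit ball centered at the origin. The Jacobian $\mathrm D_xf^{(n)}$ has $M$ singular values in $[\lambda,L_J]$ with $\lambda>0$, and it is $L_J$-Lipschitz in $x$.

**Theorem 5.2.** *Let $f^{(n)}=g^{(n)}+\theta_n$ for $n<N$, where the $\theta_n$ are independent and uniform on $[-\rho,\rho]^M$, and the $g^{(n)}$ and $f^{(N)}$ are deterministic. Assume that every realization satisfies (A1)–(A3) and (A5). There exist $c,C>0$, depending only on $M,\lambda,L_J,L_f,\Delta$, such that the following holds for $\xi,\delta\in(0,1)$ and $h=c\rho\xi\delta/N$. The method of Appendix E.2 has regret below $\xi$ with probability at least $1-\delta$, and its number of runs is at most*

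$$
\sum_{n=1}^NE_n\Big(\frac{h}{3B\sqrt M}\Big)+CNh^{-M}.
$$

## Conclusion

The exponential dependence on the number of stages in noiseless cascade optimization disappears under a small random perturbation of the stages. The proposed method attains this bound and keeps a worst-case guarantee that is optimal up to a logarithm for Matérn kernels with $\nu\ge1$. We have not determined the optimal degree of the polynomial in $N$. Noisy observations, cumulative regret and vector outputs without (A5) also remain open.

## Appendix

## A Properties of the Kernels

The results of this section are known in substance. The first part of Lemma A.1 follows Srinivas et al. (2010). The second uses a determinant argument in the style of DeVore et al. (2013); see Wenzel et al. (2023) and Vazquez and Petit (2026) for arbitrary sequences of points.

**Lemma A.1.**

1. *If $2\gamma_K\le Kr^2\log(1+\sigma^{-2})$, then $E_n(r)<K$.*
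2. *On a bounded subset of $\mathbb R^d$, we have $E_n(r)\le Cr^{-d/\nu}$ for a Matérn kernel and $E_n(r)\le C\log^d(2+1/r)$ for a Gaussian kernel. The same bounds hold after augmentation.*

*Proof.* Suppose that $E_n(r)\ge K$, which forces $r<1$. Take the first $K$ points of a sequence as in the definition of $E_n(r)$. Their successive posterior variances under noise variance $\sigma^2$ also exceed $r^2$. The chain rule for determinants and concavity of the logarithm give

$$
2\gamma_K>K\log(1+\sigma^{-2}r^2)\ge Kr^2\log(1+\sigma^{-2}).
$$

This proves the first part.

For the second, let $w_m$ be the infimum of $\sup_z\operatorname{dist}(\phi(z),U)$ over subspaces $U$ of dimension at most $m$. For a Matérn kernel, the posterior standard deviation on a cube, given a grid of small spacing $s$, is $O(s^\nu)$ (Wu and Schaback, 1993). Hence $w_m\le C(m+1)^{-\nu/d}$.

After rescaling $z$, the Gaussian kernel has features $e^{-\|z\|^2/2}z^\beta/\sqrt{\beta!}$ for $\beta\in\mathbb Z_{\ge0}^d$. At most $p^d$ of them have degree below $p$. The others have total squared norm at most $\sum_{j\ge p}\|z\|^{2j}/j!\le Ce^{-2p}$. Hence $w_m\le C\exp(-m^{1/d})$. Augmentation adds two features and changes only the constants.

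Now take a sequence of length $E=E_n(r)\ge1$, and let $\lambda_1\ge\dots\ge\lambda_E$ be the eigenvalues of its Gram matrix. By the Eckart–Young theorem, $\sum_{j>m}\lambda_j\le Ew_m^2$. Taking $m=\lfloor j/2\rfloor$ gives $\lambda_j\le2Ew_{\lfloor j/2\rfloor}^2/j$. The determinant is the product of the successive posterior variances. Using $E!\ge(E/e)^E$, we obtain

$$
r^{2E}<\prod_{j=1}^E\lambda_j\le(2e)^E\prod_{j=1}^Ew_{\lfloor j/2\rfloor}^2 .
$$

The two bounds on $w_m$ give $r\le CE^{-\nu/d}$ and $r\le C\exp(-cE^{1/d})$, respectively. ∎

We next verify (A3) and (A4). They are immediate for linear kernels. For a stationary kernel with spectral measure $S$, the squares of their left-hand sides are

$$
\int4\sin^2\frac{\langle u,z-z'\rangle}2\,dS(u)\qquad\text{and}\qquad\int16\sin^4\frac{tu_1}2\,dS(u).
$$

Since $|\sin v|\le|v|^a$ for $a\in(0,1]$, it suffices that $S$ have finite moments of orders $2\alpha$ and $2q$, respectively. The Gaussian spectral measure has all moments, and the Matérn measure has those of order below $2\nu$. Augmentation preserves both conditions on bounded domains.

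## B Analysis of the Proposed Method

We prove Theorem 4.1 using two lemmas.

**Lemma B.1.** *Phase $n$ performs at most $4/h_n$ bisections, and each uses at most $H_n$ runs.*

*Proof.* A bisection starts only if the target is more than $h_n$ from every listed output, and it adds an output within $h_n/2$ of the target. Thus listed outputs are more than $h_n/2$ apart. They lie in $[-1,1]$, so at most $4/h_n$ are added to the initial one.

By (A1) and (A3), changing a control by $s$ changes the output of that stage by at most $BL_ks^\alpha$. Propagating these changes by (A2) gives

$$
|p(\tau)-p(\tau')|\le\Lambda BL_k(\Delta|\tau-\tau'|)^\alpha .
$$

After $j$ midpoints, the bracket has length $2^{-j}$ and the last midpoint is one of its ends. Its output is therefore within $\Lambda BL_k(\Delta2^{-j})^\alpha$ of the target. For $j=H_n$, this is at most $h_n/2$. ∎

**Lemma B.2.** *Phase $n$ makes at most $P_n$ probes, and $f^{(n)}[J_{n-1}]\subseteq J_n+[-\epsilon_n,\epsilon_n]$.*

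*Proof.* In step 1, the target $z$ satisfies $\sigma_Z(z)>2r_n$. Distance to a subspace is $1$-Lipschitz, so by (3) the evaluated input $z'$ satisfies $\sigma_Z(z')>r_n$. Hence step 1 makes at most $E_n(r_n)$ probes. Step 2 makes two.

After step 1, (2) gives $|f^{(n)}-\mu^{(n)}|\le2Br_n$ on $J_{n-1}\times\mathcal X^{(n)}$. The value of $f^{(n)}$ at a maximizer of $\mu^{(n)}$ is thus within $4Br_n$ of $\max f^{(n)}[J_{n-1}]$. By (3), probing loses at most a further $Br_n$. Hence $\max J_n\ge\max f^{(n)}[J_{n-1}]-\epsilon_n$. The argument for the minimum is symmetric. ∎

*Proof of Theorem 4.1.* Each probe costs one run and at most one bisection, so the two lemmas give the number of runs. Lemma B.2 also shows that the computed intervals are admissible. Since $F(\hat x)=\max J_N$, the regret is at most $\omega(\boldsymbol\epsilon)$.

Define value functions by $V_N(y)=y$ and $V_{n-1}(y)=\max_xV_n(f^{(n)}(y,x))$. Then $V_0(0)=F^*$, and $V_n$ is $L_f^{N-n}$-Lipschitz. Every admissible sequence satisfies

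$$
\max_{J_{n-1}}V_{n-1}=\max_{f^{(n)}[J_{n-1}]}V_n\le\max_{J_n}V_n+L_f^{N-n}\epsilon_n .
$$

Summing over $n$ bounds the modulus. ∎

## C The Modulus of a Smoothed Cascade

The first lemma says that slightly widening a randomly placed window changes the maximum over it little on average, however steep the function is.

**Lemma C.1.** *Let $V:\mathbb R\to[-1,1]$ be continuous and let $\theta$ be uniform on $[-\rho,\rho]$. For $\ell=b-a>0$ and $t>0$,*

$$
\mathbb E\Big[\max_{[a-t,b+t]+\theta}V-\max_{[a,b]+\theta}V\Big]\le2t\Big(\frac1\rho+\frac2\ell\Big).
$$

*Proof.* Fix $v\in[-1,1]$ and let $S=\{V\ge v\}$. Let $\Theta$ be the set of $\theta$ for which $S$ misses $[a+\theta,b+\theta]$ but meets $(b+\theta,b+\theta+t]$.

Take $\theta<\theta'$ in $\Theta$ and a point $s\in S\cap(b+\theta,b+\theta+t]$. This point lies outside $[a+\theta',b+\theta']$. If $s>b+\theta'$, then $\theta'-\theta<t$. If $s<a+\theta'$, then $\theta'-\theta>\ell$. Hence $\Theta$ meets each interval of length $\ell$ in a set of diameter at most $t$.

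At most $1+2\rho/\ell$ such intervals cover $[-\rho,\rho]$, so $\mathbb P(\theta\in\Theta)\le t/(2\rho)+t/\ell$. The same bound holds at the left end of the window. Therefore

$$
\mathbb P\Big(\max_{[a,b]+\theta}V<v\le\max_{[a-t,b+t]+\theta}V\Big)\le\frac t\rho+\frac{2t}\ell .
$$

Integrating over $v\in[-1,1]$ proves the lemma. ∎

Fix $0<\eta\le\rho/8$ and put $\kappa=16(\eta/\rho)\log(\rho/\eta)$. We define outer and inner intervals, starting from $I_0^+=I_0^-=\{0\}$. Let

$$
I_n^+=\mathcal Y\cap\big(f^{(n)}[I_{n-1}^+]+[-\eta,\eta]\big).
$$

By continuity and convexity, $f^{(n)}[I_{n-1}^-]$ is an interval $[a_n,b_n]$. Let $\ell_n=b_n-a_n$. Set $I_n^-=[a_n+\eta,b_n-\eta]$ if $\ell_n\ge2\eta$, and let $I_n^-$ be the midpoint of $[a_n,b_n]$ otherwise. The set of outputs attainable at stage $n$ contains $I_n^-$ and is contained in $I_n^+$. Define the nonnegative gaps

$$
G_n^+=\max I_n^+-\max I_n^-,\qquad G_n^-=\min I_n^--\min I_n^+ .
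$$

**Lemma C.2.** *If $\ell_n\ge2\eta$ for all $n$, then every sequence admissible for $(\eta,\dots,\eta)$ satisfies $J_n\supseteq I_n^-$ for all $n$.*

*Proof.* If $J_{n-1}\supseteq I_{n-1}^-$, then $J_n+[-\eta,\eta]\supseteq[a_n,b_n]$. Thus $\min J_n\le a_n+\eta$ and $\max J_n\ge b_n-\eta$. The claim follows by induction. ∎

**Lemma C.3.** *For a $\rho$-smoothed cascade, every $n\in[N]$ and every $s>0$,*

$$
\mathbb P(\ell_n\le s)\le s/\rho,\qquad\mathbb E\,G_n^\pm\le n\,(\kappa-4\eta/\rho).
$$

*Proof.* The point $y=\min I_{n-1}^-$ is independent of $g^{(n)}$, and $\ell_n$ is at least the oscillation of $g^{(n)}(y,\cdot)$. Thus (S2) gives the first claim.

Fix $n$ and a sign. Let $\pi$ be the projection of $\mathbb R$ onto $\mathcal Y$. Define $W_n(y)=\pm y$ and, for $m=n,\dots,1$,

$$
W_{m-1}(y)=\max_{x\in\mathcal X^{(m)},\,|e|\le\eta}W_m\big(\pi(f^{(m)}(y,x)+e)\big).
$$

Each $W_m$ is continuous, takes values in $[-1,1]$, and depends only on stages $m+1,\dots,n$. Put $Q_m=\max_{I_m^-}W_m$. Then $Q_0=\max_{y\in I_n^+}(\pm y)$ and $Q_n=\max_{y\in I_n^-}(\pm y)$, so

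$$
G_n^\pm=\sum_{m=1}^n(Q_{m-1}-Q_m).
$$

Whenever $\ell_m\ge2\eta$, the definitions give

$$
Q_{m-1}-Q_m=\max_{[a_m-\eta,\,b_m+\eta]}W_m\circ\pi-\max_{[a_m+\eta,\,b_m-\eta]}W_m\circ\pi .
$$

Condition on all the functions $g^{(j)}$ and on all offsets except $\theta_m$. This fixes $W_m$, $I_{m-1}^-$ and $\ell_m$. The interval $[a_m,b_m]$ is then a fixed interval shifted by $\theta_m$.

If $\ell_m\ge8\eta$, we apply Lemma C.1 with $t=2\eta$ and $\ell=\ell_m-2\eta\ge\ell_m/2$. Otherwise, we use $Q_{m-1}-Q_m\le2$. In both cases, the conditional expectation of $Q_{m-1}-Q_m$ is at most

$$
4\eta/\rho+2\min\{1,8\eta/\ell_m\}.
$$

With $p=8\eta/\rho\le1$, the first claim gives

$$
\mathbb E\min\{1,8\eta/\ell_m\}\le\int_0^1\min\{1,p/u\}\,du=p\,(1+\log(1/p)).
$$

Consequently,

$$
\mathbb E[Q_{m-1}-Q_m]\le\kappa+(20-16\log8)\,\eta/\rho\le\kappa-4\eta/\rho .
$$

Summing over $m$ completes the proof. ∎

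*Proof of Theorem 4.2.* We have $F^*\le\max I_N^+$, and the modulus is always at most $2$. By Lemma C.2,

$$
\omega(\eta,\dots,\eta)\le G_N^++2\sum_{n=1}^N\mathbf 1\{\ell_n<2\eta\}.
$$

By Lemma C.3, the right-hand side has expectation at most $N\kappa$. Markov's inequality gives the theorem. ∎

*Proof of Theorem 4.3.* The tolerance is $\eta=1/(\Gamma\log\Gamma)\le\rho/8$, and $\log(\rho/\eta)\le2\log\Gamma$. The probability in Theorem 4.2 is thus at most $32N/(\rho\xi\Gamma)=\delta$. Theorem 4.1 then gives the regret bound.

Inequality (4) is the condition of Lemma A.1(1) for $r=\xi/(5BC_*)$, so $P_n\le K+1$. There are at most $N(H_1+1)(K+1)$ runs, each of at most $N$ iterations. ∎

*Proof of Corollary 4.4.* For parts 2 and 3, use the tolerance of Theorem 4.3. Then $H_n=O(N+\log\Gamma)$, and the claims follow from Theorem 4.1 and Lemma A.1(2).

For part 1, take $\epsilon_n=\xi(\sqrt{L_f}-1)L_f^{-N+n/2}$, so that $\sum_nL_f^{N-n}\epsilon_n<\xi$. Write $R=L_f^N/\xi$. Lemma A.1(2) and a geometric sum give $\sum_nP_n=O(R^{d/\nu})$. Both $N$ and $H_n$ are $O(\log R)$, which settles the case $\nu\ge d$.

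If $\nu<d$, choose $\alpha\in(\nu/d,\min\{1,\nu\})$, which is possible because $d\ge2$. The bisections then cost at most $\sum_n4H_n/h_n=O(R^{1/\alpha}\log^2R)=O(R^{d/\nu})$ runs. ∎

## D Proof of the Lower Bound

We hide a small bump, as in Bull (2011), and amplify it in later stages, as in Li and Scarlett (2024). We limit the amplification so that it works for every value of the offsets.

*Proof of Theorem 4.5.* Write $L=L_f$, and fix three smooth functions.

- The function $u:[0,1]^D\to[-1/8,1/8]$ satisfies $u(0)=-1/8$ and equals $1/8$ on $[1/2,1]^D$.
- The function $\chi:\mathbb R\to[-1/2,1/2]$ is nondecreasing and $L$-Lipschitz, with $\chi(v)=Lv$ for $|v|\le1/(4L)$.
- The function $\Psi:\mathbb R^d\to[0,1]$ is supported in $(-1/2,1/2)^d$ and satisfies $\Psi(0)=1$. Let $C_0\ge1$ be a Lipschitz constant for it.

Take $c\le\min\{1/16,(L-1)/(8L)\}$. Let $m$ be the largest integer in $[0,N-2]$ with $L^m\rho\le(L-1)/(8L)$. Then $L^m\ge c_1\min\{L^N,1/\rho\}$ for a constant $c_1>0$. Put

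$$
n_0=N-m,\qquad\zeta=\xi L^{-m},\qquad s=C_0\zeta^{1/\nu}.
$$

If $c$ is small enough, the box $[-1/16,1/16]\times[1/2,1]^D$ contains $Q\ge\max\{4,c_2\zeta^{-d/\nu}\}$ disjoint open cubes of side $s$, for a constant $c_2>0$. Let $z_1,\dots,z_Q$ be their centers. For $j\in[Q]$, define

$$
g^{(n)}(y,x)=\begin{cases}
u(x)&(n<n_0),\\
u(x)+\zeta\Psi\big(((y,x)-z_j)/s\big)&(n=n_0),\\
u(x)+\chi(y-1/8)&(n>n_0).
\end{cases}
$$

We first check the assumptions. All perturbed outputs lie in $\mathcal Y$. The controls move each output by at least $1/4$, so (S2) holds. The bump has Lipschitz constant at most $\zeta^{1-1/\nu}\le1$, so (A2) holds. The Matérn norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$, so by scaling the bump has norm $O(\zeta s^{-\nu})=O(1)$. The other terms, including constants, have smooth compactly supported extensions. Thus (A1) holds with $B$ independent of $N$, $\rho$ and $\xi$.

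Now fix the offsets. If stage $n_0$ outputs $1/8+v_0$, the best final output is $1/8+v_m$, where

$$
v_i=\chi(v_{i-1})+\theta_{n_0+i}.
$$

This value is nondecreasing in $v_0$. For $v_0\in[\theta_{n_0},\theta_{n_0}+\zeta]$, induction gives

$$
|v_i|\le L^i\Big(\zeta+\frac{\rho L}{L-1}\Big)\le\frac1{4L}\qquad(i<m).
$$

So every step stays in the linear range of $\chi$. Raising $v_0$ from $\theta_{n_0}$ to $\theta_{n_0}+\zeta$ therefore raises $v_m$ by exactly $L^m\zeta=\xi$.

Stage $n_0-1$ can produce every value in $[-1/16,1/16]$, so $v_0=\theta_{n_0}+\zeta$ is attainable. A recipe whose input to stage $n_0$ misses cube $j$ has $v_0\le\theta_{n_0}$, and hence regret at least $\xi$.

Fix also the randomness of the algorithm, and execute it on the cascade without a bump. Its $K$ runs and its estimated solution determine at most $K+1$ inputs to stage $n_0$. If cube $j$ contains none of them, the execution on instance $j$ is identical and has regret at least $\xi$. When $K\le Q/4$, this holds for at least half of the indices $j$. Averaging over the offsets and the randomness, some fixed $j$ causes failure with probability at least $1/2$. Decreasing $c$ so that the budget is at most $Q/4$ completes the proof. ∎

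The amplifying stages also show that perturbation need not regularize value functions. In a chain of any number $m$ of them, the orbit of $v_0=-\sum_{i=1}^mL^{-i}\theta_{n_0+i}$ satisfies $|v_i|\le\rho/(L-1)<1/(4L)$. The value function has slope $L^m$ at that point.

## E Proofs for the Extensions

### E.1 Stopping Criterion

*Proof of Theorem 5.1.* By (2) and induction, $O_n$ contains every output attainable at stage $n$. Hence $F^*\le\max O_N$, which proves the first claim.

Take $\eta\le\rho/8$, use the notation of Appendix C, and put $t=(\eta/(4BL_k'))^{1/q}$. Let $\Omega$ be the event that $G_N^+<\xi$ and that, for all $n$, both $\ell_n\ge t+2\eta$ and $G_n^\pm\le t$. Lemma C.3 and Markov's inequality give

$$
\mathbb P(\Omega^c)\le\frac{N\kappa}\xi+\frac{N(t+2\eta)}\rho+\frac{2N^2\kappa}t .
$$

We have $\kappa/t=O(\eta^{1-1/q}\rho^{-1}\log(\rho/\eta))$ and $q\le q/(q-1)$. Hence $\mathbb P(\Omega^c)\le\delta$ for some $\eta$ whose inverse has the order stated in the theorem. It remains to show that, on $\Omega$, the criterion is met for every $\epsilon\le\eta/5$.

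Let $r=\epsilon/(5B)$. By Lemmas B.2 and C.2, $J_n\supseteq I_n^-$ for all $n$. Thus $\sigma^{(n)}\le2r$ on $I_{n-1}^-\times\mathcal X^{(n)}$.

Any $y\in I_{n-1}^+\setminus I_{n-1}^-$ can be written as $b+s$, where $b$ is the nearer endpoint of $I_{n-1}^-$ and $|s|\le t$. Such a point exists only for $n\ge2$. In that case $I_{n-1}^-$ has length at least $t$, so it contains $b-s$. Distance to a subspace is a seminorm, and (A4) gives

$$
\sigma^{(n)}(y,x)\le2\sigma^{(n)}(b,x)+\sigma^{(n)}(b-s,x)+L_k't^q\le6r+\frac\eta{4B}.
$$

Hence $2B\sigma^{(n)}\le12\epsilon/5+\eta/2\le\eta$ on all of $I_{n-1}^+\times\mathcal X^{(n)}$. By (2), both $\mu^{(n)}\pm B\sigma^{(n)}$ are within $\eta$ of $f^{(n)}$ on this set. Induction gives $O_n\subseteq I_n^+$, and therefore $\max O_N-\max J_N\le G_N^+<\xi$. ∎

### E.2 Vector Outputs

The method keeps finite sets $S_n$ of attained outputs with their recipes, starting from $S_0=\{0\}$. Let $0<h\le1$. Phase $n$ evaluates a maximizer of $\sigma_Z$ over $S_{n-1}\times\mathcal X^{(n)}$ until the maximum is at most $h/(3B\sqrt M)$. By (2), the vector of posterior means $\mu$ is then within $h/3$ of $f^{(n)}$ on that set.

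The phase next chooses a maximal $h/3$-separated subset of $\mu(S_{n-1}\times\mathcal X^{(n)})$ and evaluates one preimage of each of its $O(h^{-M})$ points. The observed outputs form $S_n$. By the triangle inequality,

$$
\text{every point of }f^{(n)}[S_{n-1}]\text{ is within }h\text{ of }S_n. \tag{5}
$$

The estimated solution is the recipe of $\max S_N$. The number of runs is as stated in Theorem 5.2.

We use one consequence of (A5). Writing $\mathbb B(x,s)$ for a closed ball, we have for $n<N$

$$
\mathbb B(x,s)\subseteq\mathcal X^{(n)}\ \Longrightarrow\ f^{(n)}(y,\mathbb B(x,s))\supseteq\mathbb B(f^{(n)}(y,x),\lambda s). \tag{6}
$$

Indeed, for $\|v\|<\lambda s$, follow $\dot x=(\mathrm D_xf^{(n)})^\dagger v$ for unit time, where $\dagger$ is the pseudoinverse. The path has length below $s$ and changes the output by $v$. Boundary points follow by compactness.

For $0\le\tau<1$, let $\mathcal X^{(n)}_\tau=(1-\tau)\mathcal X^{(n)}$. Restrict the controls of all stages $n<N$ to these sets. Let $R_n$ be the resulting set of attainable outputs, and let $F_\tau^*$ be the resulting optimum.

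**Lemma E.1.** *If $L_fh\le\lambda\tau$, then $F(\hat x)\ge F_\tau^*-(L_f+1)h$.*

*Proof.* We show by induction that every point of $R_n$ is within $h$ of $S_n$, for $n<N$. Take $y\in R_{n-1}$, $x\in\mathcal X_\tau^{(n)}$, and $y'\in S_{n-1}$ within $h$ of $y$. By convexity, $\mathbb B(x,\tau)\subseteq\mathcal X^{(n)}$. Moreover, $\|f^{(n)}(y,x)-f^{(n)}(y',x)\|\le\lambda\tau$. By (6), $f^{(n)}(y,x)\in f^{(n)}[S_{n-1}]$, and (5) completes the induction. At stage $N$, (A2) loses at most $L_fh$ and (5) loses at most $h$. ∎

**Lemma E.2.** *For $0<\tau<1$, we have $\mathbb E[F^*-F_\tau^*]\le C'N\tau/\rho$, where $C'$ depends only on $M,\lambda,L_J,\Delta$.*

*Proof.* Let $V_n$ be the value functions of Appendix B, and put $Q_n=\max_{R_n}V_n$. Then $Q_0=F^*$, $Q_{N-1}=F_\tau^*$ and $Q_{n-1}\ge Q_n$.

Fix $n<N$ and $v\in[-1,1]$, condition on all offsets except $\theta_n$, and write $g=g^{(n)}$. Define the compact sets

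$$
U_\tau=\{w-g(y,x):\ V_n(w)\ge v,\ y\in R_{n-1},\ x\in\mathcal X_\tau^{(n)}\},
$$

and let $U_0$ be the same set with $x$ ranging over $\mathcal X^{(n)}$. Then $Q_{n-1}\ge v>Q_n$ exactly when $\theta_n\in U_0\setminus U_\tau$.

Let $\mathcal E\subset\mathbb B(0,L_J\Delta)$ be a finite $\lambda/4$-net of that ball in $\mathbb R^M$, and put

$$
t_1=\min\Big\{\frac\lambda{2L_J\Delta^2},\ \frac\rho{L_J\Delta}\Big\}\le1 .
$$

Take $\theta=w-g(y,x)\in U_0$, and choose $e\in\mathcal E$ within $\lambda/4$ of $\mathrm D_xg(y,x)\,x$. For $t\in[2\tau,t_1]$, convexity gives $\mathbb B((1-t)x,t/2)\subseteq\mathcal X_\tau^{(n)}$. Taylor's theorem gives

$$
\|g(y,(1-t)x)-(g(y,x)-te)\|\le L_J\Delta^2t^2/2+\lambda t/4\le\lambda t/2 .
$$

By (6), $g(y,x)-te\in g(y,\mathcal X_\tau^{(n)})$, so $\theta+te\in U_\tau$.

Thus $(U_0\setminus U_\tau)\cap[-\rho,\rho]^M$ is covered by the Borel sets

$$
\Theta_e=\{\theta\in[-\rho,\rho]^M\setminus U_\tau:\ \theta+te\in U_\tau\text{ for all }t\in[2\tau,t_1]\},\qquad e\in\mathcal E .
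$$

The translates $\Theta_e+2\tau je$ for $j=0,\dots,\lfloor t_1/(2\tau)\rfloor$ are disjoint, since an overlap would put a point of $\Theta_e$ in $U_\tau$. They all lie in $[-2\rho,2\rho]^M$. Comparing volumes gives $\mathbb P(\theta_n\in\Theta_e)\le2^{M+1}\tau/t_1$.

Since $\rho\le1$, we have $1/t_1=O(1/\rho)$. Summing over $e$, integrating over $v$ and summing over $n$ proves the lemma. ∎

*Proof of Theorem 5.2.* Take $\tau=L_fh/\lambda$. Choose $c$ small enough that $\tau<1$, $(L_f+1)h\le\xi/2$ and $C'N\tau/\rho\le\xi\delta/2$. By Lemma E.2 and Markov's inequality, $F^*-F_\tau^*<\xi/2$ with probability at least $1-\delta$. Lemma E.1 then gives regret below $\xi$. ∎
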